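# GAUSSIAN APPROXIMATION OF SUPREMA OF SET-INDEXED EMPIRICAL PROCESSES: NECESSARY AND SUFFICIENT CONDITIONS, WITH RATES

Claude

*Autonomous unpublished manuscript*

Let $\mathscr C$ be a countable class of sets, $h_n$ its Vapnik–Červonenkis entropy, and $\mathscr C'$ its class of symmetric differences. We compare processes by the largest Wasserstein distance between their suprema, an arbitrary common drift being allowed. In this sense, the distance from the empirical process on $\mathscr C'$ to the set of centered Gaussian processes lies between $(h_{8n}-h_{4n})/(36\sqrt n)$ and $K(h_n+\ln 2n)/\sqrt n$, with $K$ universal. Thus the combinatorial condition $h_n=o(\sqrt n)$ of Giné, Zinn and Talagrand is by itself necessary and sufficient for Gaussian approximation, without a pregaussian hypothesis. We also characterize rates of convergence to the Brownian bridge: for $0<\alpha<1/2$, the rate on $\mathscr C'$ is $O(n^{-\alpha})$ if and only if $h_n=O(n^{1/2-\alpha})$. The upper bounds hold on $\mathscr C$ too, but an example shows that this last equivalence does not.

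*Key words and phrases.* Empirical processes, Donsker classes, Gaussian approximation, random entropy, rates of convergence.

## 1. Introduction.

Consider independent random variables $X_1,X_2,\dots$ with law $P$ on a measurable space $(S,\mathscr S)$, and put

$$P_n=n^{-1}\textstyle\sum_{i\le n}\delta_{X_i},\qquad \nu_n=\sqrt n\,(P_n-P).$$

Let $G_P$ be the centered Gaussian process with the covariance of $\nu_n$. Throughout, $\mathscr C\subset\mathscr S$ is nonempty and, to avoid questions of measurability, countable. Following Vapnik and Červonenkis (1971), let $\Delta^{\mathscr C}(X_1,\dots,X_n)$ count the traces of $\mathscr C$ on the sample, and set

$$h_n=E\ln\Delta^{\mathscr C}(X_1,\dots,X_n),\qquad \mathscr C'=\{A\,\Delta\,B:A,B\in\mathscr C\}.$$

Giné and Zinn (1984, Theorem 5.7) proved that $\mathscr C$ is $P$-Donsker if and only if it is $P$-pregaussian and the small sets of $\mathscr C'$ satisfy a random entropy condition. Their Corollary 6.2 and the converse due to Talagrand (1988) give the theorem its final form:

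$$\mathscr C\text{ is Donsker}\iff \mathscr C\text{ is pregaussian and }h_n=o(\sqrt n).\tag{1.1}$$

For classes of functions see Talagrand (1987). The equivalence (1.1) does not say what the combinatorial condition means when $\mathscr C$ is not pregaussian, nor what determines the speed of convergence when it is. We address both questions.

There is a large literature on sufficient conditions for rates. Couplings of whole paths, under entropy or geometric assumptions, are given by Dudley and Philipp (1983), Massart (1989) and Berthet and Mason (2006). Beck (1985) has lower bounds for Euclidean balls. Chernozhukov, Chetverikov and Kato (2014, 2016) coupled suprema instead of paths, allowing a drift in the second paper, and we adopt their point of view. In finite dimensions, rates $n^{-1/2}$ up to logarithms were recently obtained for rectangles, with arbitrary correlations, by Chernozhukov, Chetverikov, Kato and Koike (2026) and Lopes and Masini (2026). The preprint arXiv:2612.19649 reaches dimension $e^{o(\sqrt n)}$ for bounded standardized coordinates whose Gaussian maximum has bounded mean. We know of no earlier necessary and sufficient condition for a rate that applies to every pair $(\mathscr C,P)$.

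The paper is arranged as follows. Section 2 defines the distance $D_n$ from $\nu_n$ to $G_P$, and the distance $D_n^*$ from $\nu_n$ to the set of all centered Gaussian processes. Both are measured through suprema with drift; they do not assert a coupling of paths.

Section 3 proves a Wasserstein counterpart of the finite-dimensional results just mentioned. We need a form that involves neither a normalization of variances nor the size of the Gaussian maximum. It is a tool, and we claim no priority for it.

Section 4 contains the main result, Theorem 4.1: for every $P$, $\mathscr C$ and $n$,

$$\frac{\sqrt n}{9}\sup_{m\ge4n}(h_m-h_{m-1})\le D_n^*(\mathscr C')\le K\,\frac{h_n+\ln 2n}{\sqrt n}.\tag{1.2}$$

Up to constants, the same bounds hold for $D_n(\mathscr C')$ after adding to both sides the purely Gaussian quantity

$$\gamma_n=E\sup_{C\in\mathscr C'}\big(G_P(C)-\sqrt n\,P(C)\big).\tag{1.3}$$

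Section 5 draws the consequences. First, $D_n^*(\mathscr C')\to0$ if and only if $h_n=o(\sqrt n)$. Second, $D_n^*(\mathscr C')$ has the exact order $h_n/\sqrt n$ whenever $h_n$ grows regularly and at least like a power of $n$. Third, the corresponding rates for $D_n(\mathscr C')$ are characterized, and (1.1) is recovered as the qualitative case. When $h_n$ grows only logarithmically, the two sides of (1.2) need not match.

Section 6 shows that the necessary conditions cannot be stated for $\mathscr C$ in place of $\mathscr C'$.

## 2. Preliminaries.

The letters $K,c$ denote positive constants that may change from line to line. They are universal in Sections 2–4. We write $\|x\|$ for the supremum norm, and $a_n\asymp b_n$ if the ratio is eventually bounded away from $0$ and $\infty$.

(a) *Suprema with drift.* For integrable real variables,

$$W_1(\xi,\eta)=\int|\Pr\{\xi>m\}-\Pr\{\eta>m\}|\,dm$$

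is the minimum of $E|\xi-\eta|$ over all couplings.

**2.1. DEFINITION.** Let $\mathscr D\subset\mathscr S$ be countable. A *drift* is a function $a:\mathscr D\times\{-1,1\}\to[-\infty,\infty)$ whose supremum is a real number. Put

$$M_a(x)=\sup_{C\in\mathscr D,\ \sigma=\pm1}\big(\sigma x(C)+a(C,\sigma)\big).$$

For processes on $\mathscr D$ with integrable norms, let

$$d_{\mathscr D}(\xi,\eta)=\sup_aW_1\big(M_a(\xi),M_a(\eta)\big).$$

Finally, let

$$D_n(\mathscr D)=d_{\mathscr D}(\nu_n,G_P),\qquad D_n^*(\mathscr D)=\inf_Zd_{\mathscr D}(\nu_n,Z),$$

where $Z$ ranges over the centered Gaussian processes on $\mathscr D$ with $E\|Z\|<\infty$. If $E\|G_P\|=\infty$ on $\mathscr D$, we put $D_n(\mathscr D)=\infty$.

The statistics $M_a(\nu_n)$ include the one- and two-sided Kolmogorov–Smirnov statistics of all subclasses. The event $\{M_a(\nu_n)\le0\}$ says that $\nu_n$ stays in a prescribed band.

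The function $d_{\mathscr D}$ is a pseudo-distance between laws. It increases with $\mathscr D$ and is at most $E\|\xi-\eta\|$ for any coupling. If $\zeta$ is independent of $\xi$ and $\eta$ and $E\|\zeta\|<\infty$, conditioning on $\zeta$ gives

$$E\sup_{\mathscr D}(\sigma\xi+\zeta)\le E\sup_{\mathscr D}(\sigma\eta+\zeta)+d_{\mathscr D}(\xi,\eta),\qquad\sigma=\pm1.\tag{2.1}$$

(b) *Random entropies.* Let $H_n=h_n+\ln2n$ and $\mathscr C'_q=\{C\in\mathscr C':P(C)\le q\}$. Nets refer to the distance $P(A\,\Delta\,B)$. The next lemma is standard; compare Dudley (1978) and Lemmas 2.24 and 5.2 of Giné and Zinn (1984).

**2.2. LEMMA.** *Let $q=6H_n/n$. Then $\mathscr C$ contains a $q$-net with at most $e^{2H_n}$ members, and $E\sup_{\mathscr C'_q}nP_n\le28H_n$.*

PROOF. Suppose that $N=\lceil e^{2H_n}\rceil\le e^{3H_n}$ members of $\mathscr C$ have mutual distances greater than $q$. Two of them have the same trace with probability at most $N^2e^{-nq}/2\le1/2$. Hence $h_n\ge\frac12\ln N\ge H_n$, which is false. A maximal separated family is therefore the required net.

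Let $V=E\sup_{\mathscr C'_q}nP_n$. The class $\mathscr C'$ has at most $(\Delta^{\mathscr C})^2$ traces. Symmetrization, the subgaussian maximal inequality and Cauchy–Schwarz give

$$V\le nq+2E\big(4\ln\Delta^{\mathscr C}\cdot\textstyle\sup_{\mathscr C'_q}nP_n\big)^{1/2}\le nq+4(Vh_n)^{1/2}.$$

So $V\le2nq+16h_n$. □

Let $T=\{(1_C(X_i))_{i\le m}:C\in\mathscr C\}$. Join two points of $T$ when they differ in exactly one coordinate, and let $\rho_m$ be the number of edges divided by $\#T$. This is the one-inclusion graph of Haussler, Littlestone and Warmuth (1994). They proved that $\rho_m\le V_m$, where $V_m$ is the largest size of a subset of $\{X_1,\dots,X_m\}$ shattered by $\mathscr C$. The use of this graph to bound increments of entropy follows Haussler, Kearns and Schapire (1994).

**2.3. LEMMA.** *With $h_0=0$, we have $h_m-h_{m-1}\le(2\ln2)E\rho_m/m$ for $m\ge1$.*

PROOF. Let $e_i\le\#T/2$ be the number of edges in direction $i$. Deleting coordinate $i$ leaves $\#T-e_i$ points. By exchangeability,

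$$h_m-h_{m-1}=-m^{-1}\textstyle\sum_iE\ln(1-e_i/\#T).$$

Now use $-\ln(1-x)\le2x\ln2$ on $[0,1/2]$. □

(c) *Gaussian processes.* We use the Sudakov–Fernique comparison, Sudakov's minoration and Gaussian concentration (Ledoux and Talagrand, 1991, Chapter 3). By concentration, if $\xi_1,\dots,\xi_M$ are finite-valued suprema of centered Gaussian processes with variances at most $\sigma^2$, then

$$\operatorname{Var}\xi_l\le\sigma^2,\qquad E\max_l\xi_l\le\max_lE\xi_l+\sigma(2\ln M)^{1/2}.\tag{2.2}$$

Put $\omega(q)=E\sup_{\mathscr C'_q}G_P$. The quantity $\gamma_n$ in (1.3) is a Gaussian analogue of the offset complexity of Liang, Rakhlin and Sridharan (2015). Clearly

$$\omega(q)\le\gamma_n+\sqrt n\,q.\tag{2.3}$$

Let $\mathscr A_k(\mathscr C)$ be the class of sets $\varphi(A_1,\dots,A_k)$, where $A_i\in\mathscr C$ and $\varphi$ is any Boolean operation. Both $\mathscr C$ and $\mathscr C'$ are contained in $\mathscr A_2(\mathscr C)$.

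**2.4. LEMMA.** *Fix $\varphi$ and $B_1,\dots,B_k\in\mathscr C$. Then*

$$E\sup G_P(\varphi(A_1,\dots,A_k))\le k(\omega(q)+q),$$

*the supremum being over the $A_i\in\mathscr C$ with $P(A_i\,\Delta\,B_i)\le q$.*

PROOF. Let $W=G_P+gP$, with $g$ an independent $N(0,1)$ variable. Then $E(W(A)-W(B))^2=P(A\,\Delta\,B)$. For independent copies $W^i$, the process $\sum_iW^i(A_i\,\Delta\,B_i)$ has mean square increments $\sum_iP(A_i\,\Delta\,A_i')$. These dominate those of $G_P(\varphi(A_1,\dots,A_k))$, so the Sudakov–Fernique comparison applies. □

## 3. Gaussian approximation for finite families.

**3.1. PROPOSITION.** *Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in $\mathbb R^p$ with $\|Y_i\|\le1$. Let $S_n$ be their sum, and let $G$ be centered Gaussian with the covariance of $S_n$. For all $a\in\mathbb R^p$,*

$$W_1\big(\max_j(S_n+a)_j,\ \max_j(G+a)_j\big)\le K\ln(2pn).$$

We use Lindeberg's method with a soft maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2014). Log-concavity bounds the third-order terms by a Fisher information. A perturbation of the heat flow produces the same information with either sign, and this absorbs the error.

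By scaling we assume instead that $\|Y_i\|\le\beta:=10^{-3}$. For $0\le t\le1$ let

$$w_0(x)=\frac{\sum_je^{x_j}}{1+\sum_je^{x_j}},\qquad w_t(x)=Ew_0(x+\sqrt t\,G),\qquad \ell_j=\ln\partial_jw_t.$$

At $t=0$ we have $\ell_j(x)=x_j-2\ln(1+\sum_le^{x_l})$. This function is concave and 3-Lipschitz for $\|\cdot\|$, and its derivatives of each positive order are bounded. All three properties persist for $t>0$. For concavity this is Prékopa's (1973) theorem that marginals of log-concave functions are log-concave. For the other two, average the corresponding inequalities for $e^{\ell_j}$.

For $|\lambda|\le1/12$, the equation

$$x=z+\lambda\ell(z)$$

has a unique solution $z$, by the contraction principle. It is smooth in $(t,\lambda,x)$. Define

$$L_j(x)=\ell_j(z),\qquad U_j=e^{L_j},\qquad \Psi_t(x)=w_t(z)+\lambda\textstyle\sum_jU_j(x).$$

Since $z=x-\lambda L$ and $\partial_jw_t(z)=U_j$, the terms in $dL$ cancel on differentiating $\Psi$. Hence

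$$\partial_j\Psi=U_j,\qquad\partial_t\Psi=(\partial_tw_t)(z),\qquad\partial_\lambda\Psi=\textstyle\sum_jU_j(1-L_j).\tag{3.1}$$

Let $\partial_y$ be the derivative in the direction $y\in\mathbb R^p$, and let $\mathbf 1=(1,\dots,1)$. Write

$$J_y=\textstyle\sum_jU_j(\partial_yL_j)^2,\qquad [F](x)=\int_{\mathbb R}F(x-m\mathbf 1)\,dm.$$

**3.2. LEMMA.** *The following hold at every $x$.*

(a) $[\sum_jU_j]=1$ *and* $[\,|\Psi_t-w_t|\,]\le K\ln(2pn)$.

(b) $[\sum_j|\partial_y^2U_j|\,]\le3[J_y]$ *for all $y$.*

(c) *If $\|y\|,\|y'\|\le\beta$, then $|\partial_{y'}[J_y]|\le16\beta([J_y]+[J_{y'}])$.*

(d) *If $\lambda=\pm1/12$, then $\partial_t\Psi=n(\frac12E\partial_{Y_1}^2\Psi\pm\Gamma)$, where $EJ_{Y_1}/32\le\Gamma\le EJ_{Y_1}$.*

PROOF. (a) Write $z^*=\max_jz_j$ and $b=n+3\ln2p$. Between times $0$ and $t$, the function $\ell_j$ changes by at most $\ln Ee^{3\|G\|}\le n+\ln2p$. Therefore

$$|\ell_j(z)-z_j+2(z^*)_+|\le b.$$

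It follows that $\big|x^*-z^*+\lambda|z^*|\big|\le b$ and $L_j\le b-|z^*|$. Thus

$$U_j(x)\le\exp(2b-|x^*|/2).\tag{3.2}$$

In particular, $\Psi_t(x-m\mathbf 1)$ tends to $1$ as $m\to-\infty$ and to $0$ as $m\to\infty$. With (3.1), this gives $[\sum_jU_j]=1$.

So $U_j(x-m\mathbf 1)$ is a probability density in $(j,m)$. By (3.2), the mean of $|m-x^*|$ under it is at most $Kb$. Its relative entropy with respect to $(2pb)^{-1}e^{-|m-x^*|/b}$ is nonnegative, so

$$[-\textstyle\sum_jU_jL_j]\le\ln(2pb)+K.$$

Also $L_j\le0$, and $\Psi_t=w_t$ when $\lambda=0$. Integrating the last identity of (3.1) in $\lambda$ proves (a).

(b) Let $B=(\partial_l\ell_j(z))_{j,l}$. Its absolute row sums are at most 3, and $U_jB_{jl}=\partial_j\partial_lw_t(z)$ is symmetric. Hence $B$ has norm at most 3 on $\ell^\infty$ and on the weighted spaces $\ell^1(U)$ and $\ell^2(U)$. On the last space it is self-adjoint. On all three, $R=(I+\lambda B)^{-1}$ satisfies $\|R-I\|\le1/3$.

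Differentiating $L=\ell(x-\lambda L)$ gives

$$\partial_yL=BRy,\qquad\partial_y^2L=-R\kappa,\qquad\text{where }\kappa_j=-(\partial_{Ry}^2\ell_j)(z)\ge0.\tag{3.3}$$

These derivatives are bounded, so (3.2) justifies differentiation under $[\,\cdot\,]$. Since $\kappa\ge0$,

$$\textstyle\sum_jU_j|(R\kappa)_j|\le\frac43\sum_jU_j\kappa_j\le2\sum_jU_j(R\kappa)_j.$$

Now $\partial_y^2U_j=U_j((\partial_yL_j)^2-(R\kappa)_j)$, and $[\sum_j\partial_y^2U_j]=0$ by (a). Hence $[\sum_jU_j(R\kappa)_j]=[J_y]$, and (b) follows.

(c) Since $J_y$ is quadratic in $y$, polarization of (b) gives

$$[\textstyle\sum_j|\partial_y\partial_{y'}U_j|\,]\le\frac32([J_y]+[J_{y'}]).$$

By (3.3), $|\partial_yL_j|$ and $|\partial_{y'}L_j|$ are at most $4\beta$. Insert these bounds in

$$\partial_{y'}J_y=\textstyle\sum_j\big(2\,\partial_yL_j\,\partial_y\partial_{y'}U_j-U_j(\partial_yL_j)^2\,\partial_{y'}L_j\big).$$

(d) Use the inner product of $\ell^2(U)$. The heat equation and (3.1) give $\partial_t\Psi=\frac n2E\langle Y_1,BY_1\rangle$, whereas $\partial_y^2\Psi=\langle y,BRy\rangle$. We have $B-BR=\lambda B^2R$, and

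$$\langle y,B^2Ry\rangle=\langle BRy,(I+\lambda B)BRy\rangle$$

lies between $\frac34J_y$ and $\frac54J_y$. □

PROOF OF PROPOSITION 3.1. Take $\lambda=\pm1/12$. Let $\varepsilon_i$ be independent Bernoulli variables of mean $\theta$, independent of the $Y_i$. Put

$$f(\theta,m)=E\Psi_{1-\theta}\big(a+\textstyle\sum_{i\le n}\varepsilon_iY_i-m\mathbf 1\big).$$

Write $\xi=a+\sum_{i<n}\varepsilon_iY_i$, $\xi_m=\xi-m\mathbf 1$ and $Y=Y_n$. Let $Y'$ be a further independent copy of $Y$. By Lemma 3.2(d), $\partial_\theta f=n(u\mp v)$, where

$$u=E\big(\Psi(\xi_m+Y)-\Psi(\xi_m)-\tfrac12\partial_{Y'}^2\Psi(\xi_m+\varepsilon_nY)\big),\qquad v=E\Gamma(\xi_m+\varepsilon_nY)\ge0.$$

Set $A=E[J_Y](\xi)$ and $Q(s)=([J_Y]+[J_{Y'}])(\xi+sY)$. By Lemma 3.2(c), $|Q'|\le48\beta Q$. Thus $Q(s)\le2Q(0)$ on $[0,1]$, while $EQ(0)=2A$.

We have $E\partial_Y\Psi(\xi_m)=0$ and $E\partial_Y^2\Psi(\xi_m)=E\partial_{Y'}^2\Psi(\xi_m)$. Taylor's formula therefore yields

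$$|u|\le\tfrac12E\int_0^1\big(|\partial_Y^3\Psi|+|\partial_Y\partial_{Y'}^2\Psi|\big)(\xi_m+sY)\,ds.$$

Since $|\partial_Y\partial_y^2\Psi|\le\beta\sum_j|\partial_y^2U_j|$, Lemma 3.2(b) gives $\int|u|\,dm\le6\beta A$. By (c) and (d),

$$\int v\,dm\ge\tfrac1{32}E[J_{Y'}](\xi+\varepsilon_nY)\ge\tfrac1{32}(1-64\beta)A\ge A/64.$$

For both signs and all $\theta$ we conclude that

$$\int|u|\,dm\le\tfrac12\int v\,dm<\infty.\tag{3.4}$$

Let $F^\pm(m)=f(1,m)-f(0,m)$. From (3.4),

$$\int F^-\ge0,\qquad\int|F^+|\le-3\int F^+.$$

Let $F(m)=Ew_0(S_n+a-m\mathbf 1)-Ew_0(G+a-m\mathbf 1)$. Lemma 3.2(a) gives $\int|F^\pm-F|\le\eta:=K\ln(2pn)$. Hence $\int|F^+|\le3\int(F^--F^+)\le6\eta$, and $\int|F|\le7\eta$.

Finally, $w_0(x-m\mathbf 1)=\Pr\{\ln\sum_je^{x_j}+\zeta>m\}$ for a standard logistic variable $\zeta$. So $\int|F|$ is the $W_1$ distance between the two soft maxima, each with an independent $\zeta$ added. Passing to the true maxima costs at most $2\ln p+2E|\zeta|$. □

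## 4. Two-sided bounds in terms of random entropy.

**4.1. THEOREM.** *For every $P$, every countable class $\mathscr C$ and every $n\ge1$,*

$$\frac{\sqrt n}9\sup_{m\ge4n}(h_m-h_{m-1})\le D_n^*(\mathscr C')\le K\,\frac{h_n+\ln2n}{\sqrt n},\tag{4.1}$$

$$\max\{\gamma_n,D_n^*(\mathscr C')\}\le D_n(\mathscr C')\le K\Big(\gamma_n+\frac{h_n+\ln2n}{\sqrt n}\Big).\tag{4.2}$$

*Both upper bounds also hold for $\mathscr A_k(\mathscr C)$, with a constant $K_k$ depending only on $k$. In particular they hold for $\mathscr C$.*

The lower bounds rest on two lemmas. The first sets the positivity of $P_n$ against the symmetry and stability of Gaussian laws. For a finite set of indices $I$, let $N_I(C)=\sum_{i\in I}1_C(X_i)$. Define

$$\Theta_n=E\sup_{C\in\mathscr C'}\big(N_I(C)-N_J(C)\big),$$

where $I$ and $J$ are disjoint, $\#I=n$ and $\#J=3n$.

**4.2. LEMMA.** *Let $Z$ be any centered Gaussian process on $\mathscr C'$ with $E\|Z\|<\infty$, and let $d=d_{\mathscr C'}(\nu_n,Z)$. Then*

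$$E\sup_{\mathscr C'}(Z-\sqrt n\,P)\le d\qquad\text{and}\qquad\Theta_n\le6\sqrt n\,d.$$

PROOF. Since $\emptyset\in\mathscr C'$, we have identically

$$\sup_{\mathscr C'}(-\nu_n-\sqrt n\,P)=\sup_{\mathscr C'}(-\sqrt n\,P_n)=0.$$

As $Z$ and $-Z$ have the same law, the first inequality follows.

Splitting $J$ into three blocks gives independent copies $\nu^1,\dots,\nu^4$ of $\nu_n$ such that

$$(N_I-N_J)/\sqrt n=\nu^1-\nu^2-\nu^3-\nu^4-2\sqrt n\,P.$$

Use (2.1) to replace them, one at a time, by independent copies of $Z$. The signed sum of these copies has the law of $2Z$. Therefore

$$\Theta_n/\sqrt n\le4d+2E\sup_{\mathscr C'}(Z-\sqrt n\,P)\le6d.\qquad\square$$

The second lemma is combinatorial. If the entropy is still growing at time $m$, then $\mathscr C$ contains two sets that agree on one part of the sample and differ at many points of another.

**4.3. LEMMA.** *If $m\ge4n$, then $(n/m)E\rho_m\le\Theta_n$.*

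PROOF. Fix $X_1,\dots,X_m$ with $\rho_m>0$, and let $T$ be the graph of Section 2(b). Delete vertices of current degree less than $\rho_m$ for as long as there are any. This cannot exhaust $T$, for then fewer than $\rho_m\#T$ edges would have been removed. We are left with a nonempty subgraph $T_0$ whose degrees are all at least $r=\lceil\rho_m\rceil$.

Choose disjoint $I,J\subset\{1,\dots,m\}$ of sizes $n$ and $3n$, uniformly and independently of the sample. Starting from a fixed vertex of $T_0$, repeat the following step $r$ times. Take the least coordinate $i$, not yet inspected, in whose direction the current vertex has a neighbor in $T_0$. Inspect whether $i\in I$, and move to that neighbor if so. Such an $i$ always exists, because fewer than $r$ coordinates have been inspected.

Given the past, the uninspected part of $I$ is a uniform subset, of known size, of the uninspected coordinates. The answers thus have the law of $r$ draws without replacement, and the expected number of moves is $rn/m$.

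Let $A,B\in\mathscr C$ have the initial and final vertices as their traces. No coordinate is changed twice, and only coordinates in $I$ are changed. Hence $N_I(A\,\Delta\,B)$ is the number of moves, and $N_J(A\,\Delta\,B)=0$. So, given the sample, $\sup_{\mathscr C'}(N_I-N_J)$ has mean at least $\rho_mn/m$. This is also true when $\rho_m=0$. Integrate over the sample. □

PROOF OF THEOREM 4.1. *Lower bounds.* For $m\ge4n$ and any $Z$, Lemmas 2.3, 4.3 and 4.2 give

$$h_m-h_{m-1}\le(2\ln2)\Theta_n/n\le(12\ln2)\,d_{\mathscr C'}(\nu_n,Z)/\sqrt n,$$

and $12\ln2<9$. If $D_n(\mathscr C')<\infty$, the choice $Z=G_P$ gives the lower bound in (4.2).

*Upper bounds.* Let $\mathscr D=\mathscr A_k(\mathscr C)$, and take $q$ and the net of Lemma 2.2. For each $C\in\mathscr D$, fix a representation $C=\varphi(A_1,\dots,A_k)$ and net points $B_i$ within $q$ of $A_i$. Put $\pi C=\varphi(B_1,\dots,B_k)$. There are at most $M=2^{2^k}e^{2kH_n}$ choices of $(\varphi,B_1,\dots,B_k)$.

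Since $C\,\Delta\,\pi C\subset\bigcup_i(A_i\,\Delta\,B_i)$, Lemma 2.2 gives

$$E\|\nu_n-\nu_n\circ\pi\|\le k\sqrt n\,\big(E\textstyle\sup_{\mathscr C'_q}P_n+q\big)\le34kH_n/\sqrt n.\tag{4.3}$$

For any drift $a$, the functional $M_a(x\circ\pi)$ is a maximum of at most $2M$ terms $\pm x(B)+\text{const}$. The constants are the suprema of $a$ over the fibres of $\pi$, and terms with constant $-\infty$ are omitted. By Proposition 3.1,

$$d_{\mathscr D}(\nu_n\circ\pi,G_P\circ\pi)\le K\ln(4Mn)/\sqrt n\le K_kH_n/\sqrt n.\tag{4.4}$$

The process $G_P\circ\pi$ is centered Gaussian with integrable norm. So (4.3) and (4.4) prove the upper bound in (4.1).

For (4.2) we may assume $\gamma_n<\infty$. For each choice of $(\varphi,B_1,\dots,B_k)$ and of a sign, consider the supremum of $\pm(G_P(C)-G_P(\pi C))$ over the corresponding sets $C$. Its mean is at most $k(\omega(q)+q)$ by Lemma 2.4, and the variances involved are at most $kq$. By (2.2) and (2.3),

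$$E\|G_P-G_P\circ\pi\|\le k(\gamma_n+\sqrt n\,q+q)+(2kq\ln2M)^{1/2}\le K_k(\gamma_n+H_n/\sqrt n).$$

Add this to (4.3) and (4.4). □

## 5. Rates of convergence, with applications.

Call a positive sequence $r_n$ *regular* if $r_n/n^\kappa$ is eventually nondecreasing for some $\kappa>0$. Recall that $V_n$ is the size of the largest shattered subset of the sample.

**5.1. THEOREM.** *Let $\mathscr C$ be countable and let $r_n$ be regular.*

(a) *If one of the three sequences*

$$\sqrt n\,D_n^*(\mathscr C'),\qquad h_n,\qquad EV_n$$

*is $O(r_n)$, or $o(r_n)$, or $\asymp r_n$, then so are the other two. In particular, $D_n^*(\mathscr C')\to0$ if and only if $h_n=o(\sqrt n)$.*

(b) *$D_n(\mathscr C')=O(r_n/\sqrt n)$ if and only if both*

(i) $\gamma_n=O(r_n/\sqrt n)$, *and*

(ii) $h_n=O(r_n)$.

*The same is true with $o$ in place of $O$.*

PROOF. Summing the lower bound in (4.1) gives

$$h_n\le3+36\textstyle\sum_{l\le n}D_l^*(\mathscr C')/\sqrt l.$$

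Lemma 2.3 and the inequalities $\rho_m\le V_m$ and $2^{V_n}\le\Delta^{\mathscr C}$ give

$$(\ln2)EV_n\le h_n\le2\textstyle\sum_{m\le n}EV_m/m.$$

Regularity implies $\sum_{l\le n}r_l/l=O(r_n)$ and $\ln n=o(r_n)$. With the upper bound in (4.1), this proves the $O$ and $o$ assertions of (a). It also shows that $h_n\asymp r_n$ if either of the other sequences is $\asymp r_n$.

Suppose now that $h_n\asymp r_n$. By regularity there is an integer $L$ such that, for large $n$,

$$h_{Ln}-h_{4n}\ge cr_n,\qquad h_n-h_{\lfloor n/L\rfloor}\ge cr_n.$$

The first difference is at most $9L\sqrt n\,D_n^*(\mathscr C')$, by (4.1). The second is at most $2L\,EV_n$, by Lemma 2.3. This completes (a).

Part (b) follows from (a) and (4.2). □

For power rates the Gaussian condition is superfluous.

**5.2. COROLLARY.** *Let $\mathscr C$ be countable and $0<\alpha<1/2$. Then $D_n(\mathscr C')=O(n^{-\alpha})$ if and only if $h_n=O(n^{1/2-\alpha})$. Likewise, $D_n(\mathscr C')\asymp n^{-\alpha}$ if and only if $h_n\asymp n^{1/2-\alpha}$.*

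PROOF. Let $n_j=2^jn$. We claim that

$$D_n(\mathscr C')\le K\textstyle\sum_{j\ge0}H_{n_j}/\sqrt{n_j}.\tag{5.1}$$

Assume that the series converges. Lemma 2.2 provides maps $\pi_j:\mathscr C'\to\mathscr C'$, taking at most $e^{4H_{n_j}}$ values, with $P(C\,\Delta\,\pi_jC)\le12H_{n_j}/n_j$. For every set $C$,

$$E\exp\big(2\sqrt n\,(G_P(C)-\sqrt n\,P(C))\big)\le1.$$

Consequently $E\sup_C(G_P(\pi_0C)-\sqrt n\,P(C))\le14H_n/\sqrt n$. By (2.2),

$$E\sup_C\big(G_P(\pi_{j+1}C)-G_P(\pi_jC)\big)\le KH_{n_{j+1}}/\sqrt{n_{j+1}}.$$

Summation bounds $\gamma_n$ by the right side of (5.1), and (4.2) gives the claim.

Theorem 5.1 and (5.1) now give everything except the lower bound on $h_n$ when $D_n(\mathscr C')\asymp n^{-\alpha}$. In that case $h_n=O(n^{1/2-\alpha})$, so the terms with $j>J$ in (5.1) contribute $O(2^{-J\alpha}n^{-\alpha})$. For a large fixed $J$ we obtain $H_{2^Jn}\ge cn^{1/2-\alpha}$. Monotonicity of $h_n$ finishes the proof. □

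The next proposition shows that (1.1) is the case $r_n=\sqrt n$ of Theorem 5.1(b), in its $o$ form. The proof does not use (1.1).

**5.3. PROPOSITION.** *A countable class $\mathscr C$ is $P$-pregaussian if and only if $\gamma_n\to0$. It is $P$-Donsker if and only if $D_n(\mathscr C')\to0$.*

PROOF. The increments of $G_P(A\,\Delta\,B)$ are dominated by those of $W^1(A)+W^2(B)$. So if $\mathscr C$ is pregaussian, then so is $\mathscr C'$, by Gaussian comparison. The supremum in (1.3) then decreases to $0$ almost surely, and $\gamma_n\to0$.

If $\mathscr C$ is Donsker, so is $\mathscr C'$, and the norms of $\nu_n$ on $\mathscr C'$ are uniformly integrable (van der Vaart and Wellner, 1996, Theorem 2.10.6 and Lemma 2.3.11). Convergence in the bounded Lipschitz metric and truncation then give convergence of expectations, uniformly over all 1-Lipschitz functionals. Each $M_a$ is 1-Lipschitz, so $D_n(\mathscr C')\to0$.

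Conversely, let $\gamma_n\to0$. Then $\omega(q)\to0$ as $q\to0$, by (2.3). Lemma 2.4 and Sudakov's minoration show that $\mathscr C$ is totally bounded. Fix a finite $q$-net and $\delta\le q$. For a net point $B$, let $O_B(x)$ be the supremum of $|x(A)-x(A')|$ over the $A,A'\in\mathscr C$ that are within $2q$ of $B$ and within $\delta$ of each other. The modulus of continuity of $x$ at $\delta$ is $\max_BO_B(x)$, and

$$E\max_BO_B\le\max_BEO_B+\big(\textstyle\sum_B\operatorname{Var}O_B\big)^{1/2}.\tag{5.2}$$

We have $EO_B(G_P)\le2(\omega(2q)+2q)$ and $\operatorname{Var}O_B(G_P)\le\delta$. Letting $\delta\to0$ and then $q\to0$ shows that $\mathscr C$ is pregaussian.

Finally, let $D_n(\mathscr C')\to0$. Theorems 5.1 and 4.1 give $\gamma_n\to0$ and $D_n(\mathscr C)\to0$. Bounding $O_B$ by the sum of two one-sided suprema gives

$$EO_B(\nu_n)\le2\big(\omega(2q)+2q+D_n(\mathscr C)\big).$$

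The variance inequality for bounded empirical processes (Boucheron, Lugosi and Massart, 2013, Chapter 11) gives $\operatorname{Var}O_B(\nu_n)\le K(\delta+n^{-1/2}EO_B(\nu_n))$. In (5.2) let $n\to\infty$, then $\delta\to0$, then $q\to0$. This proves asymptotic equicontinuity, so $\mathscr C$ is Donsker (Giné and Zinn, 1984, Theorem 2.12). □

**5.4. EXAMPLE.** Let $\mathscr C=\mathscr C'$ be the class of finite subsets of $\mathbb N$. Suppose that $p_i=P\{i\}\asymp i^{-2}(\ln i)^{-2s}$, with $s>0$. Then

$$h_n=(\ln2)\textstyle\sum_i\big(1-(1-p_i)^n\big)\asymp\sqrt n\,(\ln n)^{-s}.$$

Hence $D_n^*(\mathscr C)\asymp(\ln n)^{-s}$. On the other hand,

$$\gamma_n=\textstyle\sum_iE\big(G_P\{i\}-\sqrt n\,p_i\big)_+.$$

For $n\ge2$, the terms with $np_i\le1$ are of order $\sqrt{p_i}$, and the others add up to $O(h_n/\sqrt n)$.

If $s\le1$, then $\gamma_n=\infty$. The class is not Donsker, yet its empirical process is asymptotically Gaussian in the sense of Definition 2.1.

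If $s>1$, then $D_n(\mathscr C)\asymp\gamma_n\asymp(\ln n)^{1-s}$. The limit $G_P$ is then a worse approximation, by a factor of order $\ln n$, than a suitable Gaussian process depending on $n$.

**5.5. EXAMPLE.** Let $P$ be uniform on the unit square, and let $\mathscr C$ consist of the convex polygons with rational vertices. The shattered sets are those in convex position. Valtr (1995) showed that $l$ uniform points are in convex position with probability $\big(\binom{2l-2}{l-1}/l!\big)^2$. Therefore $\Pr\{V_n\ge l\}\le(16e^3n/l^3)^l$.

In the other direction, the inscribed disc has $cn^{1/3}$ disjoint caps of area $1/n$. Taking one sample point from each occupied cap gives a set in convex position. Thus $EV_n\asymp n^{1/3}$, and

$$D_n(\mathscr C')\asymp D_n^*(\mathscr C')\asymp n^{-1/6},\qquad D_n(\mathscr C)=O(n^{-1/6}).$$

## 6. Remarks on the role of symmetric differences.

Lemma 4.2 uses the fact that an empirical measure cannot be negative on a small set. The increments $\nu_n(A)-\nu_n(B)$ obey no such constraint. Suitably arranged, they can imitate Gaussian tails far beyond the range that their variances suggest.

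**6.1. PROPOSITION.** *There exist $P$ and a countable class $\mathscr C$ such that $D_n(\mathscr C)=O(n^{-3/14})$ and $D_n(\mathscr C')\ge cn^{-1/6}$. In particular, Corollary 5.2 is false with $\mathscr C$ in place of $\mathscr C'$.*

PROOF. Let $s(x)=1/(1+e^{-x})$. For $k=8,16,32,\dots$, put $q=k^{-2}$ and $L=6\sqrt k$. Let $b$ have density $q$ on $[-L,L]$, and let $b=+\infty$ with the remaining probability. Let $\xi_j$, $1\le j\le e^k$, be independent of each other and of $b$, with distribution function $s$. The block $\mathscr C_k$ consists of the events $C_j=\{\xi_j>b\}$.

Take the blocks on independent factors of a product space, and let $\mathscr C=\bigcup_k\mathscr C_k$. Coupling the suprema of the blocks independently gives

$$D_n(\mathscr C)\le\textstyle\sum_kD_n(\mathscr C_k).\tag{6.1}$$

Within a block, put $\tau=s(L)-s(-L)$. Then $P(C_i\,\Delta\,C_j)=2q\tau$ for $i\ne j$, and we may write

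$$G_P(C_j)=\sqrt{q\tau}\,z_j+\sigma z_0,\qquad\sigma^2=\operatorname{Var}s(-b)\le qL,\tag{6.2}$$

with independent $N(0,1)$ variables $z_j$. Sudakov's minoration for the sets $C_1\,\Delta\,C_j$ gives

$$\gamma_n\ge ck^{-1/2}-2\sqrt n\,k^{-2}.$$

Take $k$ comparable to a large multiple of $n^{1/3}$. Then (4.2) yields $D_n(\mathscr C')\ge cn^{-1/6}$.

For the upper bound we show that

$$D_n(\mathscr C_k)\le K\cdot\begin{cases}k^{-1/2},&n<k^2,\\ (k/n)^{1/2}+k^{-3/4},&k^2\le n\le k^{7/2},\\ (k+\ln n)/\sqrt n,&n>k^{7/2}.\end{cases}\tag{6.3}$$

Summing over dyadic $k$ in (6.1) then gives $O(n^{-3/14})$.

In the first case, $E\|\nu_n\|\le4\sqrt n\,Lq$ and $E\|G_P\|\le K\sqrt{qk}$ on the block. The third case is Proposition 3.1.

In the second case let $v=nq\in[1,k^{3/2}]$, and condition on the sample values $b_1,\dots,b_n$. The counts $N_j=nP_n(C_j)$ are then i.i.d. sums of independent Bernoulli variables. Their cumulant generating function $\Lambda$ satisfies $\Lambda'(\lambda)=\sum_is(\lambda-b_i)$. Put

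$$\mu=\Lambda'(0),\qquad\lambda_0=3(k/v)^{1/2}\le L/2,\qquad\eta=\int_{-\lambda_0}^{\lambda_0}|\Lambda''(\lambda)-v|\,d\lambda.$$

For $|\lambda|\le\lambda_0$, the variable $\Lambda''(\lambda)$ has variance at most $v$ and mean within $2ve^{-L/2}$ of $v$. Hence $E\eta\le K\sqrt k$. On the same interval,

$$|\Lambda'(\lambda)-\mu-v\lambda|\le\eta,\qquad|\Lambda(\lambda)-\mu\lambda-v\lambda^2/2|\le\eta|\lambda|.\tag{6.4}$$

We claim that, conditionally, for $0\le t\le3\sqrt k$ and either sign,

$$\begin{aligned}\Pr\{\pm(N_j-\mu)\ge t\sqrt v+\eta\}&\le e^{-t^2/2},\\ \Pr\{\pm(N_j-\mu)\ge t\sqrt v-\eta-1\}&\ge e^{-t^2/2}/(n+1).\end{aligned}\tag{6.5}$$

The first line is Chernoff's bound. For the second, recall that a sum of independent Bernoulli variables has a mode at the floor or the ceiling of its mean (Darroch, 1964). Take the plus sign and let $y=\lfloor\mu+t\sqrt v-\eta\rfloor$. If $y<\mu$, then $\Pr\{N_j\ge y\}\ge1/(n+1)$. Otherwise, by (6.4), $y=\Lambda'(\lambda)$ for some $\lambda\in[0,t/\sqrt v]$. Then $y$ is a mode of the exponentially tilted law, and

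$$(n+1)\Pr\{N_j=y\}\ge e^{\Lambda(\lambda)-\lambda y}\ge e^{v\lambda^2/2-\lambda t\sqrt v}\ge e^{-t^2/2}.$$

The minus sign is treated in the same way.

Now take the $z_j$ independent of the $b_i$, and realize $N_j$ as the conditional quantile transform of $z_j$. Compare (6.5) with the bounds $e^{-(z+2)^2/2}<\Pr\{z_j>z\}<e^{-z^2/2}$, valid for $z\ge0$. This gives

$$|N_j-\mu-\sqrt v\,z_j|\le\eta+K(v\ln n)^{1/2}\qquad\text{whenever }|z_j|\le2\sqrt k.$$

The event that some $|z_j|$ exceeds $2\sqrt k$ has probability at most $2e^{-k}$. Since $n\le k^{7/2}$, Cauchy–Schwarz shows that it contributes $O(1)$ to the mean of the maximal error. Thus

$$E\max_j\big|(N_j-\mu)/\sqrt n-\sqrt q\,z_j\big|\le K\big((k/n)^{1/2}+(q\ln n)^{1/2}\big).$$

It remains to compare with $\nu_n(C_j)=(N_j-E\mu)/\sqrt n$ and with (6.2). Both $(\mu-E\mu)/\sqrt n$ and $\sigma z_0$ have standard deviation $\sigma\le Kk^{-3/4}$. Also $(q\ln n)^{1/2}\le Kk^{-3/4}$ and $1-\tau\le2e^{-L}$. This proves (6.3). □
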